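# ACCURACY OF FREQUENCY-WEIGHTED TUMOR PHYLOGENIES IN LARGE CELL POPULATIONS UNDER UNKNOWN SELECTION

Claude

*Autonomous unpublished manuscript*

A single-cell assay shows which cell states a tumor contains and how common they are, but not how they arose. Pennington, Smith, Shackney and Schwartz proposed scoring a candidate phylogeny by the product, over its edges, of the parent's frequency and the mutation's probability. We ask whether this heuristic describes the real ancestry of the cells when fitnesses are unknown and the tumor is out of equilibrium. We work in the large-population model of mutation and selection, with constant fitnesses, a root population of fixed size, and exactly known frequencies. The scores define a backward random walk. We prove that its variation distance from the true lineage of a random cell equals the probability that the walk outlasts the age of the tumor, whatever the fitnesses are. This bounds the error of the trees using only the frequencies, the mutation rates and the age. A second bound on pathway error, computed from the same inputs, allows one clonal expansion per lineage. With two expansions, the model can be wrong about almost every cell of a state. Finally, as the age grows with the frequencies held fixed, the objective of their expectation-maximization algorithm becomes the likelihood of the data under a flat prior on fitness.

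## 1. INTRODUCTION

A tumor usually contains cells from many stages of its own development, so one biopsy carries information about the order in which its abnormalities appeared. Pennington et al.[10] used this fact to reconstruct progression pathways from cell-by-cell copy numbers. They join the observed states into a tree rooted at the healthy state, giving the edge from $u$ to $v$ the weight $f_up_e$. Here $f_u$ is the frequency of $u$ and $p_e$ is the probability of the mutation. They then fit the mutation probabilities by expectation maximization (EM).

The factor $f_u$ was introduced on intuitive grounds, and selection gives reason to doubt it. A state that is common today may have expanded only recently, long after its supposed descendants appeared. The fitnesses that would reveal this are not measured. It is therefore natural to ask whether the snapshot itself can tell us how far to trust the tree.

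The closest earlier results concern equilibrium. Jagers and Nerman[6] and Georgii and Baake[5] identified the Markov chain that describes lineages in a multitype branching process in the limit of infinite time. Its backward rates have the form $f_up_{uv}/f_v$, where $f$ is the stable type distribution. Forien et al.[4] studied the analogous process for equilibria with a moving optimum, and Weinreb et al.[13] inferred cell dynamics from a snapshot under a steady-state assumption. Other work takes the fitnesses as given, as in the two-type analysis of Baake et al.[1] and the rare-mutation analysis of Nicholson and Antal.[9] DeWitt et al.[3] derived abundance-based tree scores from a branching model without fitness differences or recurrent mutation. We know of no earlier finite-time error bound that holds for every fitness assignment consistent with a snapshot.

**Our contributions:** We give such bounds for a large population with constant fitnesses and a root population of fixed size, on any state graph. Theorem 2.1 determines the error for lineages exactly, and Corollary 2.2 transfers it to the trees of Pennington et al. Theorem 2.4 bounds the error of pathways in the presence of clonal expansions, where the timing of lineages may be completely wrong. Theorem 2.5 shows that, when the error in Theorem 2.1 is small enough, the EM objective is approximately the Jacobian of the map from frequencies to fitnesses. Three-state examples show that the bound of Theorem 2.4 can be attained up to a constant factor, and that two successive expansions can defeat the model.

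## 2. METHODS

We compare two probability laws on lineages. One comes from the growth of the tumor and the other from the snapshot. This section defines both, bounds their difference, and then turns to parameter inference. Throughout, $\|A-B\|=\sup_E|A(E)-B(E)|$ denotes variation distance.

### 2.1. Input Data

Let $r$ be the root state and let $V$ be the set of the $n$ other states. Cells in state $u\in V\cup\{r\}$ produce cells in state $v\in V\setminus\{u\}$ at rate $p_{uv}\ge0$. We assume that every state is reachable from $r$. The data are frequencies $f_v>0$, scaled so that $f_r=1$. A spanning tree $T$ directed away from $r$ is assigned the probability

$$\pi(T)=\frac1Z\prod_{(u,v)\in T}f_up_{uv},\qquad Z=\sum_T\prod_{(u,v)\in T}f_up_{uv}. \tag{1}$$

The model of Pennington et al. is the case $p_{uv}=\mu p_e$, where $\mu$ is an overall mutation rate and $p_e$ is taken from their vector $\theta$ of four event probabilities. Neither $\mu$ nor the scaling of $f$ affects $\pi$. Up to a factor free of $\theta$, $Z$ is their EM objective.

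### 2.2. Probability Model

The abundance $N_v(\sigma)$ of state $v$ at time $\sigma$ follows the mutation-selection equations

$$N_v'=s_vN_v+\sum_uN_up_{uv},\qquad N_v(0)=0,\qquad N_r\equiv1. \tag{2}$$

The *fitness* $s_v$ is an arbitrary real number and includes losses by death or mutation. The tumor is assayed at age $t>0$. We say that $s$ *fits the data* if $N_v(t)=f_v$ for all $v$.

The condition $N_r\equiv1$ describes a healthy pool of regulated size. After division by $N_r$, it also covers a growing founder population to which no cell reverts. Equations (2) hold for the expected counts of a branching process, and we use them as its large-population limit.

The *lineage* of a cell in state $v$ is read backward in time. It consists of states $v=v_0,v_1,\dots,v_{k-1}\in V$ and $v_k=r$, together with the times $a_0,\dots,a_{k-1}$ spent in them. Write $\tau=\sum_i a_i$ for its duration and $X_a$ for its state at backward time $a$. Iterating the integral form of (2) expresses $N_v(\sigma)$ as the total mass of lineages with $\tau\le\sigma$, where a lineage has mass $\prod_ip_{v_{i+1}v_i}e^{s_{v_i}a_i}\,da_i$. The lineage of a random cell in state $v$ at time $t$ thus has law

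$$A_v=\frac{\mathbf 1\{\tau\le t\}}{f_v}\prod_{i<k}p_{v_{i+1}v_i}e^{s_{v_i}a_i}\,da_i. \tag{3}$$

The snapshot defines a second law that makes no reference to $s$. The *backward walk* is the continuous-time Markov chain, absorbed at $r$, with rates

$$q_{vu}=\frac{f_up_{uv}}{f_v},\qquad q_v=\sum_uq_{vu}.$$

Let $B_v$ be its law from $v$, and let $E_v$ be the corresponding expectation. Let $Q$ be its generator restricted to $V$, and put

$$\epsilon_v=B_v(\tau>t)=(e^{tQ}\mathbf 1)_v.$$

### 2.3. Lineages and Trees

The distance between the two laws is the same for all fitnesses that fit the data.

**Theorem 2.1.** *If $s$ fits the data in model (2), then for every $v\in V$ we have $A_v\ge B_v$ as measures on $\{\tau\le t\}$, and*

$$\|A_v-B_v\|=\epsilon_v.$$

**Proof.** The frequencies telescope along a lineage, so

$$B_v=\prod_{i<k}q_{v_iv_{i+1}}e^{-q_{v_i}a_i}\,da_i=\frac1{f_v}\prod_{i<k}p_{v_{i+1}v_i}e^{-q_{v_i}a_i}\,da_i.$$

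Put $g_u=s_u+q_u$. Comparison with (3) gives

$$D:=\frac{dA_v}{dB_v}=\mathbf 1\{\tau\le t\}\exp\int_0^\tau g_{X_a}\,da. \tag{4}$$

By (2), $g_u=N_u'(t)/N_u(t)$. Since $N_u(\sigma)$ is the mass of lineages of duration at most $\sigma$, it is nondecreasing. Hence $g\ge0$. Thus $D\ge1$ on $\{\tau\le t\}$ and $D=0$ elsewhere, and the variation distance is $E_v(1-D)_+=\epsilon_v$. □

Formula (4) is a Feynman–Kac representation of a familiar kind (see Remark 4.2 of Georgii and Baake[5]). Building the reference walk from the snapshot makes the unknown exponent nonnegative, which is why its size never enters.

We next connect lineages to trees. The *pathway* of a cell is the loop erasure $\mathrm{LE}(v_0,\dots,v_k)$ of its state sequence, obtained by deleting each cycle as soon as it closes. It is the cell's history with reversions removed. Let $d_v$ be the variation distance between the pathway of a random cell in state $v$ and the path from $v$ to $r$ in a tree drawn from $\pi$.

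To form a *traced tree*, sample one cell independently from each state and begin with the tree $\{r\}$. Take the states in a fixed order. For each, follow its cell's lineage until it meets the current tree, erase loops, and add the resulting path.

**Corollary 2.2.** *If $s$ fits the data in model (2), then $d_v\le\epsilon_v$, and the law of the traced tree is within $\sum_v\epsilon_v$ of $\pi$.*

**Proof.** Wilson's theorem[14] applies this procedure to independent trajectories of a Markov chain with transition probabilities $P$ that is absorbed at $r$. It states that, for any order of the states, the output is $T$ with probability proportional to $\prod_{(u,v)\in T}P(v,u)$.

For the backward walk, $P(v,u)=f_up_{uv}/(f_vq_v)$. The product of the denominators is the same for every tree, so the output has law $\pi$. Taking $v$ first shows that its path in the tree has the law of a loop-erased backward walk. Replacing the walks by true lineages, one at a time, gives both bounds by Theorem 2.1. □

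If $H=\max_vE_v\tau$, repeated use of Markov's inequality gives $\epsilon_v\le2^{-\lfloor t/(2H)\rfloor}$. The error therefore falls exponentially in the ratio of the tumor's age to a time computed from the data.

### 2.4. Clonal Expansions

Call a state $x$ *expanded* if $q_xt<1$. Its present mutational influx, even if sustained since time zero, could not have supplied its cells, so $s_x>0$. For such a state $\epsilon_x\ge e^{-q_xt}>1/e$, and Corollary 2.2 says little. We now show that pathways can remain accurate even though the walk misjudges the time spent at $x$.

The walk may also misjudge how often a lineage returns to $x$. To remove these returns we use a special case of Cao's partial loop-erasure principle,[2] which we prove from the standard determinant formula.[8] For a sequence $\omega$ visiting $x$, let $\omega^x$ be the result of deleting the closed walk between its first and last visits to $x$.

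**Lemma 2.3.** *Fix a path $\gamma$ and a multiset of steps. Among the state sequences from $v$ to $r$ that visit $x$ and use exactly those steps, as many satisfy $\mathrm{LE}(\omega)=\gamma$ as satisfy $\mathrm{LE}(\omega^x)=\gamma$.*

**Proof.** Give each step a formal weight $w_{uu'}$, and let $\Delta(U)$ be the principal minor of $\mathrm{Id}-w$ on $V\setminus U$. By Cramer's rule, the closed walks at $y$ within $V\setminus U$ have total weight $\Delta(U\cup\{y\})/\Delta(U)$.

Let $\eta=(y_0,\dots,y_j)$ be a path from $v$ to $x$. A walk with loop erasure $\eta$ decomposes uniquely into the steps of $\eta$ and, at each $y_i$, a closed walk avoiding $y_0,\dots,y_{i-1}$. These walks have total weight $w(\eta)\Delta(\eta)/\Delta(\emptyset)$.

Those that meet $x$ only at their end have total weight $w(\eta)\Delta(\eta)/\Delta(\{x\})$. Appending an arbitrary closed walk at $x$ multiplies this by $\Delta(\{x\})/\Delta(\emptyset)$, which gives the same total as before.

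Now append the portion after the last visit to $x$. The erasure of a concatenation depends on its first part only through the erasure of that part. Summing over $\eta$ and comparing coefficients proves the lemma. □

Choose any nonempty $S\subseteq V$, for example the set of expanded states. Let $R\ge0$ be the first time the walk is in $S\cup\{r\}$. We use the following quantities:

- $h=\max_vE_vR$.
- $\zeta_v$ is the probability that the walk from $v$ visits two distinct states of $S$, counting its start.
- $\alpha_x>0$ is the probability that, after jumping out of $x\in S$, the walk next meets $S\cup\{r\}$ somewhere other than $x$.

We also need two factors, both logarithmic when $S$ consists of expanded states:

$$\Lambda_1=1+\max_{x\in S}\left(q_xt+2\ln\frac1{B_x(\tau\le t/2)}\right),\qquad\Lambda_2=1+\max_{x\in S}\ln\frac1{\alpha_x}.$$

All of these can be computed from $f$, $p$ and $t$ by solving linear systems and taking a matrix exponential.

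**Theorem 2.4.** *If $s$ fits the data in model (2), then for every $v\in V$,*

$$d_v\le\zeta_v+9\Lambda_1\Lambda_2\,\frac ht.$$

*If $S=\{x\}$ and $x$ is traced first, then the law of the traced tree is within $(9\Lambda_2+n)\Lambda_1h/t$ of $\pi$.*

**Proof.** Put $\kappa=\Lambda_1/t$ and $\delta=\kappa h$. Both claims are trivial if $\delta\ge1/9$, so assume $\delta<1/9$.

For $u\in V\cup\{r\}$, let $\phi_u(\sigma)=N_u(\sigma)/f_u$ on $[0,t]$, and let $\phi_u(\sigma)=0$ for $\sigma<0$. Then $0\le\phi_u\le1$ and $\phi_u(t)=1$. The calculation leading to (4) gives

$$\phi_u(\sigma)=E_u\left[\mathbf 1\{\tau\le\sigma\}\exp\int_0^\tau g_{X_a}\,da\right]. \tag{5}$$

*Step 1: the snapshot limits the growth of states in $S$.* Let $x\in S$. By (2),

$$\phi_x'=s_x\phi_x+\sum_uq_{xu}\phi_u.$$

Dropping the sum, and then using (5) with $g\ge0$, gives

$$1\ge e^{s_xt/2}\phi_x(t/2)\ge e^{s_xt/2}B_x(\tau\le t/2).$$

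It follows that $\phi_x'\le\max(s_x,0)+q_x\le\kappa$ on $[0,t]$. Since $\kappa t\ge1$, we obtain

$$\phi_y(t-a)\ge1-\kappa a\qquad(y\in S\cup\{r\},\ a\ge0). \tag{6}$$

*Step 2: little growth accumulates outside $S$.* Put $I=\int_0^Rg_{X_a}\,da$ and $\Phi=\phi_{X_R}(t-R)$. The strong Markov property in (5) gives $E_u[e^I\Phi]=1$. We have $e^I\ge1+I$, and $E_u\Phi\ge1-\delta$ by (6). Hence $E_u[I\Phi]\le\delta$.

Let $I_0=\int_0^{\min(R,2h)}g_{X_a}\,da$. Given the walk up to any time $a<\min(R,2h)$, the conditional mean of $R$ is at most $3h$. Therefore

$$\delta\ge E_u[I_0\Phi]\ge E_u[I_0(1-\kappa R)]\ge(1-3\delta)E_uI_0,$$

and $E_uI_0\le3\delta/2$. Since $B_u(R>2h)\le1/2$, the finite number $m=\max_uE_uI$ satisfies $m\le3\delta/2+m/2$. Thus $m\le3\delta$.

*Step 3: leaving a state of $S$.* From $x\in S$, the walk alternates between waiting at $x$ and making independent trips. Each trip begins with a jump and ends on reaching $S\cup\{r\}$. Call the first trip that does not end at $x$ the *exit*, and call everything before it the *stay*. The two are independent. The exit is distributed as a trip conditioned on an event of probability $\alpha_x$. Write $\hat E_x$ for expectation over it, with $R$ and $I$ measured along the trip.

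We use Khas'minskii's lemma.[7] It states that if $J=\int_0^Rb(X_a)\,da$ with $b\ge0$, and $E_uJ\le c$ for all $u$, then $E_uJ^j\le j!\,c^j$ for all $u$ and $j$. Summing the exponential series gives $E_ue^{J/(2c)}\le2$, and so

$$\hat E_xe^{J/(2c)}\le2/\alpha_x\le e^{\Lambda_2}.$$

Apply this with $(J,c)=(R,h)$ and with $(J,c)=(I,3\delta)$. Jensen's inequality and $6\delta<1$ yield

$$\hat E_xR\le2h\Lambda_2,\qquad\hat E_xe^I\le e^{6\delta\Lambda_2}. \tag{7}$$

If $h=0$, then $R=I=0$ and (7) holds trivially.

Let $\ell$ be the duration of the stay, and define

$$\Psi_x(\sigma)=E_x\left[\mathbf 1\{\ell\le\sigma\}\exp\int_0^\ell g_{X_a}\,da\right].$$

Stopping (5) at the end of the exit and using $\phi\le1$ gives $\phi_x(\sigma)\le\Psi_x(\sigma)\hat E_xe^I$ for $\sigma\le t$. By (6) and (7),

$$\Psi_x(t-a)\ge e^{-6\delta\Lambda_2}(1-\kappa a)_+\ge1-6\delta\Lambda_2-\kappa a. \tag{8}$$

*Step 4: comparing pathways.* Let $G$ be the event that a lineage visits at most one state of $S$, so that $B_v(G)=1-\zeta_v$. On $G$, define the *reduced lineage* by deleting the stay, if there is one. Its density under $A_v$ relative to $B_v$ is the conditional mean of $D$ given the reduced lineage.

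Let $R_1$ be the duration of the initial segment, which ends on first reaching $S\cup\{r\}$. Let $R_2$ be the duration of the exit, or zero if there is none. If the initial segment ends at $r$, the density is at least $\mathbf 1\{R_1\le t\}\ge1-\kappa R_1$. If it ends at $x\in S$, independence of the stay and $g\ge0$ make the density at least $\Psi_x(t-R_1-R_2)$. By (8), in both cases it is at least

$$1-6\delta\Lambda_2-\kappa(R_1+R_2).$$

For any event $F\subseteq G$ determined by the reduced lineage, (7) now gives

$$B_v(F)-A_v(F)\le6\delta\Lambda_2+\delta+2\delta\Lambda_2\le9\delta\Lambda_2. \tag{9}$$

Under both $A_v$ and $B_v$, the probability of a state sequence depends only on its multiset of steps. That multiset also determines which states of $S$ are visited. By Lemma 2.3, the erasures of the full and reduced sequences therefore have the same distribution on $G$, under either law. Adding $B_v(G^c)=\zeta_v$ to (9) proves the first claim.

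Finally, suppose $S=\{x\}$, so that $\zeta_x=0$. The traced tree is determined by the pathway of $x$ and the initial segments of the other lineages. Each initial segment has relative density $e^I\Phi\ge1-\kappa R$, so its two laws differ by at most $\delta$. Summing the errors and applying Wilson's theorem proves the second claim. □

### 2.5. Parameter Inference

It remains to interpret $Z$. We show that it arises when a prior on fitness is converted into a density for the frequencies. A spanning-tree Jacobian of this kind appears, for symmetric weights and without a time horizon, in the work of Sabot, Tarrès and Zeng on reinforced processes.[11] Define

$$\chi=2t\max_vq_v\epsilon_v.$$

**Theorem 2.5.** *Fix $p$ and $t$, and consider the open set of data $f$ for which $\max_v\epsilon_v<1/8$ and $\chi<1/2$. For each such $f$, exactly one $s$ fits the data in model (2), and it satisfies $0\le s_v+q_v\le2q_v\epsilon_v$. If $s$ is drawn from a continuous density $\rho$, then on this set $(\ln f_v)_{v\in V}$ has density*

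$$C\,\rho(s)\,\frac{Z}{\prod_vf_v},\qquad\text{where }(1+2\chi)^{-n}\le C\le(1-2\chi)^{-n}.$$

**Proof.** Suppose that $s$ fits, and put $g=s+q\ge0$. From $E_vD=1$ and the Cauchy–Schwarz inequality,

$$\epsilon_v\ge g_vE_v[a_0\mathbf 1\{\tau\le t\}]\ge g_v\frac{1-\sqrt{2\epsilon_v}}{q_v}\ge\frac{g_v}{2q_v}.$$

Thus $g$ lies in the box $\mathcal B=\prod_v[0,2q_v\epsilon_v]$.

For any $g\in\mathcal B$, put $K=Q+\mathrm{diag}(g)$ and $\beta=-Q\mathbf 1\ge0$. With $s=g-q$, equations (2) read $\phi'=K\phi+\beta$, where $\phi_v=N_v/f_v$. Hence

$$K\phi(t)=e^{tK}\beta-\beta,\qquad K\mathbf 1=g-\beta.$$

The matrix $e^{tK}$ is nonnegative, with row sums at most $e^\chi\epsilon_v<1$, so $K$ is invertible. It follows that $s$ fits exactly when $g$ is a fixed point of $W(g)=e^{tK}\beta$. On $\mathcal B$,

$$0\le W_v(g)\le e^\chi(e^{tQ}\beta)_v=e^\chi(-Q\epsilon)_v\le2q_v\epsilon_v.$$

The partial derivatives of $W_v$ are nonnegative. Since $W(g+c\mathbf 1)=e^{ct}W(g)$, they sum to $tW_v\le\chi$. So $W$ is a contraction of $\mathcal B$ in the maximum norm, which proves existence and uniqueness.

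Now regard $f=N(t)$, $q$ and $g$ as functions of $s$, and let $O=\partial\ln f/\partial s$. Differentiating $q_v=\sum_uf_up_{uv}/f_v$ gives $\partial q/\partial\ln f=Q$. Therefore

$$-QO=\mathrm{Id}-\partial g/\partial s. \tag{10}$$

Both $N_v(t)$ and $N_v'(t)$ have nonnegative partial derivatives in $s$. Those of $N_v(t)$ sum to at most $tN_v(t)$, because lineages last at most $t$. Those of $N_v'(t)$ sum to $tN_v'(t)$, as for $W_v$ above. Since $g_v=N_v'(t)/N_v(t)$, row $v$ of $\partial g/\partial s$ has absolute sum at most $2tg_v\le2\chi$. The determinant of the right side of (10) thus lies between $(1-2\chi)^n$ and $(1+2\chi)^n$.

The matrix-tree theorem[12] gives

$$\det(-Q)=\sum_T\prod_{(u,v)\in T}q_{vu}=\frac Z{\prod_vf_v}.$$

The required density is $\rho(s)/|\det O|$, and the result follows. □

## 3. RESULTS AND ANALYSIS

### 3.1. A Three-State Tumor

We test the bounds on the states that Pennington et al. use in their Figure 2. Written as (chromosome count, gene count), these are $r=(2,2)$, $y=(2,1)$ and $x=(1,1)$. Give each of the edges $r\to y$, $r\to x$ and $y\to x$ the rate $\mu$. Model (1) places $x$ below $y$ with odds $f_y$. The true odds that a cell in state $x$ descends from $y$ are

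$$\frac{\int_0^tN_y(\sigma)e^{-s_x\sigma}\,d\sigma}{\int_0^te^{-s_x\sigma}\,d\sigma}. \tag{11}$$

### 3.2. One Expansion

Let $s_y=-\mu$ and $s_x=\lambda$, with $0<\lambda\le\mu$, and let $t\to\infty$. Then $N_y(\sigma)=1-e^{-\mu\sigma}$. The model's odds tend to $1$, while (11) tends to $\mu/(\lambda+\mu)$. Hence

$$d_x\to\frac{\lambda}{2\lambda+4\mu}\ge\frac{\lambda}{6\mu}.$$

Here $q_x$ is of order $e^{-\lambda t}$, so $\epsilon_x\to1$ and Corollary 2.2 is uninformative.

Taking $S=\{x\}$ gives $\zeta_x=0$, $\Lambda_2=1$ and $h\to1/\mu$. Also $B_x(\tau\le t/2)$ is of order $q_xt$, so $\Lambda_1/t\to2\lambda$. The bound of Theorem 2.4 tends to $18\lambda/\mu$. It therefore matches the true error up to a constant factor throughout this family.

### 3.3. Two Expansions

Let $s_y=1$ and $s_x=2$. The model's odds are $\mu(e^t-1)$, whereas (11) equals

$$\mu\,\frac{e^t-1}{e^t+1}<\mu.$$

As $t$ grows, the model becomes certain that $x$ descends from $y$, and its best-fit tree says the same. Yet less than a fraction $\mu$ of the cells in state $x$ took that route. For small $\mu$, the error $d_x$ is arbitrarily close to $1$.

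With $S=\{x,y\}$ we have $h=0$, so the term $\zeta_v$ cannot be dropped from Theorem 2.4. In this example $\zeta_x=f_y/(1+f_y)\to1$, and the bound correctly signals the danger.

### 3.4. What Expectation Maximization Estimates

Fix the data, the rate $\mu$, and any $\theta$ under which all states are reachable. As $t\to\infty$, both $\epsilon$ and $\chi$ tend to zero. By Theorem 2.5, every such $\theta$ eventually reproduces the frequencies exactly for a suitable $s$. The likelihood of the data tends to

$$\rho(-q)\,\frac Z{\prod_vf_v}.$$

If $\rho$ is constant over the relevant range, this is proportional to the EM objective of Pennington et al.

The choice of prior matters. If instead $\rho(s)\propto\prod_v|s_v|^{-1}$ over that range, the limit is proportional to $Z/\prod_vf_vq_v$. On an acyclic state graph every choice of parents gives a tree, so this ratio equals $1$ for all $\theta$. The snapshot then favors no value of $\theta$.

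## 4. DISCUSSION

We have shown that, within model (2), weighting edges by parent frequency approximates the tree traced from real cell lineages, with an error that can be bounded without estimating fitness. For given $f$ and $\theta$, the bounds depend on mutation rate and age only through $\mu t$, so they can be reported over a plausible range of that one number. They also support direct statements about cells. A pathway to $v$ whose model probability exceeds one half by more than either bound is the history of most cells in state $v$.

The results call for caution in two places. A pathway through successive expanded states may be wrong even when the model is nearly certain of it. Fitted event probabilities may also reflect an implicit prior on fitness, which bears on their interpretation as mutation rates.

Our analysis omits genetic drift and sampling error, and it requires the frequency of every intermediate state. These are real restrictions for assays of a few dozen cells. It also does not cover an unregulated root population that is replenished by reversion. Extending the bounds to these settings, and finding weights that remain accurate across several expansions, are natural next steps.
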